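# On the smallest possible risk of empirical minimization in the convex hull of a finite dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical risk minimization (ERM) in the convex hull of $M$ functions can become more accurate when irrelevant functions are added. Lecué and Mendelson found a dictionary for which its excess risk beats the rate of convex aggregation by a factor $\log(eM/\sqrt n)$. We determine how far this effect can go. For every bounded dictionary and every bounded distribution with non-degenerate noise, the variance of ERM, its excess risk and its generalization gap agree up to one logarithm. For arbitrary noise this fails, and we find the sharp quadratic inequality that replaces it. We also find the best rate obtainable by enlarging a Rademacher dictionary to a prescribed size. The general inequalities hold up to an additive term of order $(\log^3 n\log M)/n$.

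## 1 Introduction and main results

This note is about lower bounds on the risk of ERM that hold for every dictionary.

Let $\mathcal D=((X_i,Y_i))_{i\le n}$ be independent copies of a pair $(X,Y)$, and put
$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
A dictionary is a family $F=\{f_1,\dots,f_M\}$ with $M\ge2$, repetitions being allowed. We always assume that $|Y|\le1$ and $|f_j|\le 1$. Let $\hat f$ be any measurable minimizer of $R_n$ in $\mathrm{conv}(F)$, and let $f^*$ minimize $R$ there. The regression function need not belong to $\mathrm{conv}(F)$.

Two rates will appear. For $M\le\sqrt n$ both equal $M/n$, and for $M>\sqrt n$ they are
$$\psi^{(C)}_n(M)=\sqrt{\frac{\log(eM/\sqrt n)}{n}},\qquad \psi_n(M)=\frac1{\sqrt{n\log(eM/\sqrt n)}} .$$
The first is the minimax rate of convex aggregation [17]. Lecué and Mendelson [11] showed that ERM attains it for orthogonal dictionaries, and Lecué [10] showed this for all dictionaries. In particular,
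$$\mathbb ER(\hat f)-R(f^*)\lesssim\psi_n^{(C)}(M).\tag{1.1}$$

The second rate comes from Theorem A of [11]. It is the excess risk of ERM for $F_M=\{0,\pm\phi_1,\dots,\pm\phi_M\}$, where the $\phi_j(X)$ are suitable independent symmetric variables and $Y$ is pure noise. Thus, as $M$ grows beyond $\sqrt n$, ERM fits more of the noise and yet predicts better. We ask whether this is the most that can happen. *Can another dictionary overfit as much at a smaller price? Can well-chosen additional functions improve ERM by more than a logarithm?*

Write $\|\cdot\|$ for the $L_2(P^X)$ norm. The variance, the excess risk and the optimism (or generalization gap) of ERM are
$$\mathcal V=\mathbb E\|\hat f-\mathbb E\hat f\|^2,\qquad \mathcal E=\mathbb ER(\hat f)-R(f^*),\qquad \mathcal O=\mathbb E\big(R(\hat f)-R_n(\hat f)\big).$$
By convexity, $R(f)-R(f^*)\ge\|f-f^*\|^2$ on $\mathrm{conv}(F)$. Hence
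$$\mathcal V\le\mathcal E\le\mathcal O=\mathcal E+\mathbb E\sup_{f\in\mathrm{conv}(F)}\big(R_n(f^*)-R_n(f)\big).\tag{1.2}$$
Our first result reverses this chain. Set
$$\Lambda=\Lambda_M=\log^3(en)\log(eM).$$

**Theorem A** *There is an absolute constant $c>0$ such that, for every dictionary $F$ of size $M$ and every $(X,Y)$ with $\mathrm{Var}(Y|X)\ge\sigma^2>0$ almost surely,*
$$\mathcal V\ \ge\ \frac{c\,\sigma\,\mathcal O}{\log\big(e+M/(\sigma n\mathcal O)\big)}-\frac\Lambda n .$$

For $\sigma\sim1$ and $\mathcal O\sim\psi^{(C)}_n(M)$, the main term is of order $\psi_n(M)$. In this sense the example of [11] is extremal.

The optimism is easy to bound from below. Let $\mathcal L_f=(Y-f)^2-(Y-f^*)^2$. By (1.2), $\mathcal O\ge\lambda$ as soon as
$$\mathbb E\sup\{(P-P_n)\mathcal L_f:\ f\in\mathrm{conv}(F),\ P\mathcal L_f\le\lambda\}\ge2\lambda .$$
So an estimate of one localized supremum, up to a constant, gives a lower bound on the risk. The argument of [11] requires much finer information, namely the differences between such suprema at nearby radii. The same is true of Chatterjee's formula for gaussian noise [6]. For general classes, localized suprema can greatly overestimate the risk [2].

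Other known lower bounds are of a different kind. Bellec's explicit bounds for the Lasso [3] involve assumptions on the design. Kur and Rakhlin [9] treat all bounded convex classes under gaussian noise. Their random design bound is at most the square of the gaussian average of the class, which is $O((\log M)/n)$ here. Kur, Putterman and Rakhlin [8] bound the worst-case variance from below, in fixed design, by the square of the minimax rate.

Without an assumption on the noise, the answer changes.

**Theorem B** *There are positive absolute constants $c,C,n_0$ with the following properties. For every dictionary of size $M$ and every $(X,Y)$,*
$$\mathcal V\ \ge\ c\,\psi_n(M)\Big(\frac{\mathcal O}{\psi_n^{(C)}(M)}\Big)^2-\frac\Lambda n .$$
*Conversely, if $n\ge n_0$, $\log M\le n^{1/5}$ and $0<\theta\le1$, there are a dictionary of size $M$ and a pair $(X,Y)$ for which*
$$\mathcal O\ge c\,\theta\,\psi_n^{(C)}(M)\qquad\text{and}\qquad\mathcal E\le C\theta^2\psi_n(M)+C\Lambda/n .$$

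Thus, up to the additive term, every problem in which ERM overfits at the rate $\psi_n^{(C)}(M)$ has excess risk at least of order $\psi_n(M)$. The choice $M\sim\sqrt n$, $\theta=n^{-1/4}$ gives $\mathcal O\gtrsim n^{-3/4}$ and $\mathcal E\lesssim(\log n)^4/n$. The noise assumption in Theorem A therefore cannot be dropped.

We turn to the second question. That a larger convex constraint can lower the risk of least squares has also been studied in the gaussian model by Al-Ghattas [1]. For dictionaries, the size of this effect is as follows.

**Theorem C** *There are positive absolute constants $c,C,n_0$ with the following properties.*

1. *Assume that $\mathbb E(Y|X)\in\mathrm{conv}(F)$ and $\mathrm{Var}(Y|X)\ge\sigma^2$. Then every dictionary $F'\supset F$ of size $N$ satisfies*
$$\mathcal E(F')\ge\frac{c\,\sigma\,\mathcal E(F)}{\log(eN)}-\frac{C\Lambda_N}n .$$
2. *Let $Y,\phi_1(X),\phi_2(X),\dots$ be independent Rademacher variables. If $M\ge n\ge n_0$, $N\ge2M+1$ and $\log N\le n^{1/5}$, then*
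$$\frac{c}{\log N}\sqrt{\frac{\log M}n}\ \le\ \inf_{F'\supset F_M,\ |F'|\le N}\mathcal E(F')\ \le\ \frac{C}{\log N}\sqrt{\frac{\log M}n}.$$

The decay $(\log N)^{-1/2}$ found in [11] can therefore be improved to $(\log N)^{-1}$, and no further. We have not tried to optimize $\Lambda$ or the exponent $1/5$.

The lower bounds also hold in deviation. By Proposition 5.1 in the Appendix, $R(\hat f)-R(f^*)\gtrsim\mathcal V$ with probability at least $1-C\Lambda/(n\mathcal V)$.

We use the following conventions. The letters $c,C$ denote positive absolute constants that may vary, and $\lesssim$, $\gtrsim$, $\sim$ hide such constants. $P_n$ is the empirical measure and $P$ is the true one. We write $|\cdot|$ for Euclidean norms, and $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms. The standard concentration inequalities that we use can be found in [5].

## 2 On the role of sparsity

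This section explains the proof and is not needed for it.

Consider first the projection $\hat x$ of $x+G$ onto $\mathrm{conv}\{f_1,\dots,f_M\}\subset\mathbb R^n$, where $G$ is a standard gaussian vector. By Stein's formula, $W=\mathbb E\langle G,\hat x-\mathbb E\hat x\rangle$ is the mean dimension of the face containing $\hat x$ [12]. (Bellec and Zhang [4] use such an identity to bound the sparsity of the Lasso.) So $\hat x-\mathbb E\hat x$ lies in the span of about $W$ of the vectors $f_j-\mathbb E\hat x$. When $W\ge1$, a union bound over these spans gives
$$W\lesssim\big(\mathbb E|\hat x-\mathbb E\hat x|^2\big)^{1/2}\sqrt{W\log(eM/W)} .$$
This is the gaussian form of Theorem A. The same principle, that a sparse vector cannot fit noise cheaply, is behind the logarithmic rates for $\ell_1$ interpolation [13, 18].

The argument does not extend to bounded noise. If $\varepsilon$ is a Rademacher vector, its projection onto the unit $\ell_1$ ball is $\varepsilon/n$, which has full support although $W=1$. For the $\ell_1$ ball of radius $\sqrt n$ even the conclusion fails, since the variance is $1$ and $W=\sqrt n$. The uniform bound on the dictionary must therefore enter the proof.

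We replace sparsity by an approximate version. Resample a fraction $p$ of the data, as is done in the study of chaos for gaussian fields [7]. The functions used by the original ERM still satisfy the new optimality conditions almost with equality, with an average slack of at most $pn\mathcal O$. If these functions had many independent directions, the fresh noise would separate them by more than that. So they lie near the span of a few of them, and Maurey's sampling argument [14] completes the proof.

## 3 Proof of the lower bounds (Theorem A and the first part of Theorem B)

We shall pass between empirical and true norms by the following fact. It is of a known type (cf. [15]) and is proved in the Appendix.

**Lemma 3.1** *Let $U_1,\dots,U_n$ be i.i.d. vectors in $[-1,1]^M$. There is a function $\Theta\ge0$ of these vectors, with $\mathbb E\Theta\lesssim\Lambda$, such that for every $\delta\in\mathbb R^M$, each of*
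$$\sum_{i=1}^n\langle U_i,\delta\rangle^2\qquad\text{and}\qquad n\,\mathbb E\langle U_1,\delta\rangle^2$$
*is at most three times the other plus $\Theta|\delta|_1^2$.*

### 3.1 A dimension reduction

Fix $0<p\le1/2$, and let $\eta\in\{0,1\}^n$ have independent coordinates of mean $p$. Let $\eta'$ be an independent copy. Put $\zeta=\eta-\eta'$ and $q=2p(1-p)\in[p,1/2]$. We start with a small-ball estimate, obtained by the classical Fourier method (cf. [16]).

**Lemma 3.2** *Let $k\ge24$ and let $A$ be a $k\times n$ matrix with columns $A_i$. Assume that $|A_i|\le1$, $q\|A\|_{op}^2\le1$ and $q\|A\|_{HS}^2\ge k/4$. Then*
$$\mathbb P\big(|A\zeta|\le\sqrt k/8\big)\le2e^{-k/128}.$$

**Proof.** Let $G$ be standard gaussian in $\mathbb R^k$, and set
$$\Psi(G)=\Big(2q\sum_i\sin^2(\langle G,A_i\rangle/2)\Big)^{1/2}.$$
The characteristic function of a coordinate of $\zeta$ is $1-2q\sin^2(t/2)\ge0$. Therefore
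$$\mathbb Ee^{-|A\zeta|^2/2}=\mathbb Ee^{i\langle G,A\zeta\rangle}\le\mathbb Ee^{-\Psi^2}.$$
The function $\Psi$ is $2^{-1/2}$-Lipschitz, and
$$\mathbb E\Psi^2=q\sum_i\big(1-e^{-|A_i|^2/2}\big)\ge q\|A\|_{HS}^2/3\ge k/12 .$$
Hence $(\mathbb E\Psi)^2\ge k/12-1/2\ge k/16$. Gaussian concentration gives $\mathbb P(\Psi\le\sqrt k/8)\le e^{-k/64}$, so $\mathbb Ee^{-\Psi^2}\le2e^{-k/64}$. Markov's inequality concludes the proof. ∎

Given $a_1,\dots,a_M\in\mathbb R^n$ and $S\subset\{1,\dots,M\}$, let $E_S=\mathrm{span}(a_j:j\in S)$. The next statement takes the place of Stein's formula.

**Proposition 3.3** *There are absolute constants $k_1\ge24$ and $C$ for which the following is true. Let $k\ge k_1$ be an integer, let $a_1,\dots,a_M\in[-8,8]^n$, and let $u_1,\dots,u_M$ lie in the unit ball of a Euclidean space. Suppose that for all $j$ and $\eta$,*
$$\langle\eta,a_j\rangle=\beta_j+\gamma(\eta)+\langle v(\eta),u_j\rangle+\langle w(\eta),a_j\rangle+e_j(\eta),\tag{3.1}$$
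*where the $\beta_j$ are constants and $\gamma,v,w,e_j$ are arbitrary functions with $\mathbb E|w|\le\sqrt{pk}/64$. Then there is a set $S$ with $|S|\le k$ such that, for every $j$,*
$$\mathrm{dist}(a_j,E_S)\le\frac C{\sqrt p}\Big(\mathbb E|e_j|+\frac{\mathbb E|v|}{\sqrt k}+\sqrt k\Big).$$

**Proof.** We may assume that the $a_j$ span a space of dimension larger than $k$. Put
$$\omega_j=\mathbb E|e_j|+\mathbb E|v|/\sqrt k+8\sqrt k,\qquad b_j=a_j/\omega_j .$$
As in Auerbach's lemma, choose $k$ of the $b_j$ that span a parallelepiped of maximal volume, say $b_1,\dots,b_k$. Let $D>0$ be the smallest distance from one of them to the span of the other $k-1$. By maximality, every $b_j$ is within $D$ of that span. It therefore suffices to show that $D\sqrt q\le C$, and we may assume that $D\sqrt q\ge1$.

Let $B$ be the matrix with rows $b_1,\dots,b_k$. Its columns have norm at most $1$. The diagonal entries of $(BB^\top)^{-1}$ are the inverse squares of the distances just considered, so $\mathrm{tr}(BB^\top)^{-1}\le k/D^2$. Set
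$$T=q^{-1/2}(BB^\top+D^2I)^{-1/2},\qquad A=TB .$$
Then $\|T\|_{op}\le1/(D\sqrt q)\le1$, the columns of $A$ have norm at most $1$, and $q\|A\|_{op}^2\le1$. If $\mu_l$ are the eigenvalues of $BB^\top$, Jensen's inequality gives
$$q\|A\|_{HS}^2=\sum_{l\le k}\frac1{1+D^2/\mu_l}\ge\frac k2 .$$
So Lemma 3.2 applies to $P_{V^\perp}A$ for every subspace $V$ of dimension at most $k/4$, and
$$\mathbb P\big(\mathrm{dist}(A\zeta,V)\le\sqrt k/8\big)\le2e^{-k/128}.\tag{3.2}$$

Write $\Delta v=v(\eta)-v(\eta')$, and similarly for the other functions. By (3.1),
$$B\zeta=\Delta\gamma\cdot(1/\omega_l)_{l\le k}+U\Delta v+B\Delta w+\tilde e,$$
where $U$ has rows $u_l/\omega_l$ and $\tilde e_l=\Delta e_l/\omega_l$. The choice of the $\omega_l$ ensures that
$$\mathbb E|\tilde e|_1\le2k,\qquad\|U\|_{HS}\,\mathbb E|\Delta v|\le2k .$$
Let $m=\lceil\kappa k\rceil$. Choose the absolute constants $\kappa>0$ and $k_1$ so that $2m+1\le k/4$ and $2\binom kme^{-k/128}\le1/2$.

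Let $V_0$ be the span of the first $m$ left singular vectors of $U$. Then $U\Delta v$ is within $\|U\|_{HS}|\Delta v|/\sqrt m$ of $V_0$. Also, $\tilde e$ is within $|\tilde e|_1/\sqrt m$ of the coordinate subspace $\mathbb R^J$, where $J$ indexes its $m$ largest coordinates in absolute value. Consider the deterministic subspaces
$$V_J=T\big(\mathrm{span}\{(1/\omega_l)_{l\le k}\}+V_0+\mathbb R^J\big),\qquad|J|=m .$$
Since $\mathbb E|A\Delta w|\le2\mathbb E|w|/\sqrt q\le\sqrt k/32$, we obtain
$$\mathbb E\min_J\mathrm{dist}(A\zeta,V_J)\le\frac{4k}{D\sqrt{qm}}+\frac{\sqrt k}{32}.$$
By (3.2) and a union bound, the left-hand side is at least $\sqrt k/16$. Hence $D\sqrt q\le128/\sqrt\kappa$. ∎

### 3.2 Resampling the data

Let $z_i=(X_i,Y_i)$, and let $(z_i')_{i\le n}$ be a second independent sample. Take $\eta$ as above, independent of both. Let $\mathcal D^\eta$ be obtained from $\mathcal D$ by replacing $z_i$ with $z_i'$ whenever $\eta_i=1$. It has the same law as $\mathcal D$. Write $\langle g,h\rangle_\eta$ for the sum of $gh$ over the $n$ points of $\mathcal D^\eta$, and $|\cdot|_\eta$ for the corresponding seminorm. Also put $|h|_*^2=\sum_i(h^2(X_i)+h^2(X_i'))$.

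Let $\bar f=\mathbb E\hat f\in\mathrm{conv}(F)$, and define
$$\xi=Y-\bar f(X),\qquad h_j=f_j-\bar f,\qquad a_j=\big((\xi h_j)(z_i)-(\xi h_j)(z_i')\big)_{i\le n}\in[-8,8]^n .$$
For $\delta\in\mathbb R^M$ put $h_\delta=\sum\delta_jh_j$ and $a_\delta=\sum\delta_ja_j$. Write $\hat f=\sum\hat\lambda_jf_j$ with $\hat\lambda$ a probability vector, and set $\hat h=h_{\hat\lambda}$ and $\hat h^\eta=\hat f(\mathcal D^\eta)-\bar f$. Finally, let
$$W=n\mathcal O,\qquad r^2=n\mathcal V+\Lambda,\qquad\rho^2=\mathbb E_\eta|\hat h^\eta|_\eta^2,$$
where $\mathbb E_\eta$ integrates over $\eta$ only. By Lemma 3.1,
$$\mathbb E\rho^2=\mathbb E\sum_i\hat h^2(X_i)\lesssim r^2,\qquad\mathbb E|a_{\hat\lambda}|^2\le8\,\mathbb E|\hat h|_*^2\lesssim r^2.\tag{3.3}$$

**Lemma 3.4** *There are random variables $\gamma$ and $s_1,\dots,s_M\ge0$, and $\beta_1,\dots,\beta_M$ not depending on $\eta$, such that*
$$\langle\eta,a_j\rangle=\beta_j+\gamma-\langle\hat h^\eta,h_j\rangle_\eta+s_j\qquad\text{and}\qquad\mathbb E\sum_j\hat\lambda_js_j\le pW/2 .$$

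**Proof.** Let $s_j=\langle\xi-\hat h^\eta,\hat h^\eta-h_j\rangle_\eta$. This is nonnegative by the first-order condition for ERM on $\mathcal D^\eta$. Put $\beta_j=\sum_i(\xi h_j)(z_i)$, so that $\langle\xi,h_j\rangle_\eta=\beta_j-\langle\eta,a_j\rangle$. The identity follows, with $\gamma=-\langle\xi-\hat h^\eta,\hat h^\eta\rangle_\eta$. Next,
$$2\sum_j\hat\lambda_js_j=2\langle\xi-\hat h^\eta,\hat h^\eta-\hat h\rangle_\eta\le|\xi-\hat h|_\eta^2-|\xi-\hat h^\eta|_\eta^2 .$$
The two terms on the right have expectations $n(1-p)\mathbb ER_n(\hat f)+np\,\mathbb ER(\hat f)$ and $n\mathbb ER_n(\hat f)$. Their difference is $pW$. ∎

We measure approximate sparsity by
$$d_k=\min_{|S|\le k}\sum_j\hat\lambda_j\,\mathrm{dist}(a_j,E_S).$$

**Lemma 3.5** *Let $k_0\ge\log(en)$ and $H\ge\log(e+M/k_0)$. If $k\ge k_0$ is an integer that may depend on the two samples, then*
$$W\le n\mathcal V+Cr\sqrt{H\,\mathbb Ek}+C\sqrt H\,\mathbb Ed_k .$$
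*Moreover, $W\le n\mathcal V+Cr\sqrt M$.*

**Proof.** Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. We have $W=\mathbb E\sum_i[(\xi-\hat h)^2(z_i')-(\xi-\hat h)^2(z_i)]$, and expanding the squares gives
$$W\le n\mathcal V+2\,\mathbb E\langle\mathbf 1,a_{\hat\lambda}\rangle.\tag{3.4}$$
Let $P_S$ be the projection onto $E_S$, and put $\Gamma_m=\max_{|S|\le m}|P_S\mathbf 1|$. Exchanging $z_i$ and $z_i'$ changes the sign of the $i$-th coordinate of every $a_j$. So the joint law of the $\Gamma_m$ is unchanged if $\mathbf 1$ is replaced by an independent Rademacher vector $\varepsilon$. In particular $\mathbb E\Gamma_M^2\le M$. With (3.3) and (3.4), this proves the last assertion.

For an integer $l\ge k_0$, there are at most $e^{4lH}$ sets $S$ with $|S|\le2l$. For each of them, a $1/2$-net and Hoeffding's inequality give $\mathbb P(|P_S\varepsilon|>2t)\le5^{2l}e^{-t^2/2}$. Hence, outside an event of probability at most $e^{-k_0}\le1/n$,
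$$\Gamma_{2l}\le C\sqrt{lH}\quad\text{for all integers }l\ge k_0.\tag{3.5}$$
The exceptional event contributes at most $8$ to $\mathbb E\langle\mathbf 1,a_{\hat\lambda}\rangle$.

Now fix the two samples, and let $S$ attain $d_k$. We claim that
$$\langle\mathbf 1,a_{\hat\lambda}\rangle\le\Gamma_{2k}\big(|a_{\hat\lambda}|+d_k/\sqrt k\big).\tag{3.6}$$
This is clear if $d_k=0$. Otherwise, put $a_j^\perp=a_j-P_Sa_j$. Let $\nu_1,\dots,\nu_k$ be independent, each equal to $a_j^\perp/|a_j^\perp|$ with probability $\hat\lambda_j|a_j^\perp|/d_k$. The vector
$$\tilde a=P_Sa_{\hat\lambda}+\frac{d_k}k\sum_{l\le k}\nu_l$$
lies in the span of at most $2k$ of the $a_j$, so $\langle\mathbf 1,\tilde a\rangle\le\Gamma_{2k}|\tilde a|$. Its mean is $a_{\hat\lambda}$, and its mean squared distance from $a_{\hat\lambda}$ is at most $d_k^2/k$. Averaging proves (3.6). The lemma follows from (3.3)–(3.6) and the Cauchy–Schwarz inequality. ∎

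The two theorems differ in how the term $\langle\hat h^\eta,h_j\rangle_\eta$ of Lemma 3.4 is fitted into (3.1).

### 3.3 The case of non-degenerate noise

**Proof of Theorem A.** Each coordinate of $a_\delta$ has second moment $2\mathrm{Var}(\xi h_\delta)\ge2\sigma^2\|h_\delta\|^2$. Apply Lemma 3.1, after rescaling, to the vectors $(h_j(X_i))_j$, to the vectors $(h_j(X_i'))_j$, and to the vectors $(a_j(i))_j$. Since $\sigma\le1$, this gives a function $\Theta$ of the two samples, with $\mathbb E\Theta\lesssim\Lambda$, such that
$$\sigma|h_\delta|_*\le3|a_\delta|+\sqrt\Theta\,|\delta|_1\qquad\text{for all }\delta\in\mathbb R^M.$$
Also $|\langle\hat h^\eta,h_\delta\rangle_\eta|\le|\hat h^\eta|_\eta|h_\delta|_*$. By the Hahn–Banach theorem, applied on the subspace $\{(a_\delta,\delta)\}$ of $\mathbb R^n\times\mathbb R^M$, there are $w(\eta)$ and $e'(\eta)$ with
$$-\langle\hat h^\eta,h_j\rangle_\eta=\langle w,a_j\rangle+e_j',\qquad|w|\le\frac{3|\hat h^\eta|_\eta}\sigma,\qquad|e'|_\infty\le\frac{|\hat h^\eta|_\eta\sqrt\Theta}\sigma .$$
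Set
$$k_0=r^2,\qquad H=\log(e+M/r^2),\qquad p=\frac{c_0}H,\qquad k=\Big\lceil\frac{C_0(\rho^2+r^2)}{p\sigma^2}\Big\rceil,$$
where $C_0=\max(k_1,192^2)$ and $c_0\le1/2$ is an absolute constant chosen below. Then $\mathbb E_\eta|w|\le3\rho/\sigma\le\sqrt{pk}/64$.

Conditionally on the two samples, Proposition 3.3 applies with $v=0$ and $e_j=s_j+e_j'$. Average its conclusion with the weights $\hat\lambda_j$, which do not depend on $\eta$, and integrate. Lemma 3.4 and the bound $\mathbb E\rho\sqrt\Theta\lesssim r^2$ give
$$\mathbb Ed_k\lesssim p^{-1/2}\big(pW+r^2/\sigma+\sqrt{\mathbb Ek}\big).$$
Insert this in Lemma 3.5. The term containing $W$ is $C\sqrt{c_0}\,W$, and we choose $c_0$ so that it is at most $W/2$. Since $\mathbb Ek\lesssim r^2H/\sigma^2$ and $H\lesssim\Lambda\le r^2$, the other terms are $O(r^2H/\sigma)$. Thus
$$\sigma W\le C_1r^2\log(e+M/r^2),\tag{3.7}$$
where we may take $C_1\ge1$.

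It remains to invert (3.7). Put $y=\sigma W/C_1$ and $t=y/r^2$. If $t>1$, then
$$t\le\log(e+tM/y)\le\log t+\log(e+M/y)\le t/2+\log(e+M/y).$$
So $t\le2\log(e+M/y)$ in all cases. This says that $r^2\gtrsim\sigma W/\log(e+M/(\sigma W))$, as required. ∎

### 3.4 The case of arbitrary noise

**Proof of the first part of Theorem B.** By (1.1),
$$n\mathcal V\le r\sqrt{n\mathcal V}\lesssim r\big(n\psi_n^{(C)}(M)\big)^{1/2}.\tag{3.8}$$
If $M\le\sqrt n$, the last assertion of Lemma 3.5 then gives $W\lesssim r\sqrt M$, which is the claim.

Let $M>\sqrt n$, and set
$$H=\log(e+M/\sqrt n),\qquad p=c_0/H,\qquad k=k_0=\lceil k_1\sqrt{nH}\rceil .$$
Let $u_j\in\mathbb R^{2n}$ list the values of $h_j/\sqrt{8n}$ on the two samples, so that $|u_j|\le1$. Then $-\langle\hat h^\eta,h_j\rangle_\eta=\langle v,u_j\rangle$ for a vector $v(\eta)$ with $|v|=\sqrt{8n}\,|\hat h^\eta|_\eta$. Apply Proposition 3.3 conditionally, with $w=0$ and $e_j=s_j$. As before,
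$$\mathbb Ed_k\lesssim p^{-1/2}\big(pW+r\sqrt{n/k}+\sqrt k\big).$$
Insert this in Lemma 3.5 and take $c_0$ small. Using $\sqrt H\lesssim r$ and (3.8), we get
$$W\lesssim n\mathcal V+r\sqrt{kH}+rH\sqrt{n/k}\lesssim r\,n^{1/4}H^{3/4}.$$
Hence $r^2/n\gtrsim\mathcal O^2\sqrt n\,H^{-3/2}\sim\psi_n(M)\big(\mathcal O/\psi_n^{(C)}(M)\big)^2$. ∎

## 4 Proof of Theorem C and of the second part of Theorem B

In both of our examples $\mathbb E(Y|X)=0$ and $0\in\mathrm{conv}(F)$. Thus $f^*=0$ and $\mathcal E=\mathbb E\|\hat f\|^2$. Let $g\in\mathrm{conv}(F)$ depend on the data. By (1.2),
$$\mathcal O\ge\mathbb E\big(2P_nYg-P_ng^2\big).\tag{4.1}$$
Also, $R_n(\hat f)\le R_n(g)$ means that $P_n\hat f^2\le P_ng^2+2P_nY(\hat f-g)$. By Lemma 3.1, for any $Z\ge0$,
$$nP_nY(\hat f-g)\le2+Z\|\hat f\|\quad\Longrightarrow\quad\|\hat f\|^2\lesssim\|g\|^2+\frac{Z^2}{n^2}+\frac{1+\Theta}n.\tag{4.2}$$

As in [11], the logarithmic gain comes from the small spacings between extreme order statistics.

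**Lemma 4.1** *Let $S$ be a sum of $n$ independent Rademacher variables, let $1\le L\le e^{cn}$, and put $H=\log(eL)$. Let $t$ be the largest value of $|S|$ for which $\mathbb P(|S|\ge t)\ge1/L$. Then*
$$L\,\mathbb E(|S|-t-2)_+^2\lesssim n/H,$$
*and $t\sim\sqrt{nH}$ if $L$ exceeds an absolute constant $L_0$. If $L$ is an integer and $T$ is the maximum of $L$ independent copies of $|S|$, then*
$$\mathbb ET\gtrsim\sqrt{nH}\qquad\text{and}\qquad\mathbb E(T-t)^2\lesssim n/H .$$

**Proof.** Let $Q(s)=\mathbb P(|S|\ge s)$. Hoeffding's inequality gives $t\lesssim\sqrt{nH}$. For $L\le L_0$, the claims then follow from $\mathbb E|S|\sim\sqrt n$ and $\mathbb ES^2=n$.

Let $L>L_0$. The standard estimate $Q(s)\ge ce^{-Cs^2/n}$, for $0\le s\le n/2$, gives $t\gtrsim\sqrt{nH}$. Since $\mathbb P(T\ge t)\ge1-1/e$, also $\mathbb ET\gtrsim\sqrt{nH}$.

For a value $s\ge0$ of $S$, we have $\mathbb P(S=s+2)/\mathbb P(S=s)=(n-s)/(n+s+2)\le e^{-s/n}$. Therefore $Q(s+2)\le e^{-s/n}Q(s)$. Iterating upwards gives $LQ(t+2+2i)\le e^{-it/n}$, so
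$$L\,\mathbb E(|S|-t-2)_+^2\lesssim(n/t)^2\sim n/H .$$
This also bounds $\mathbb E(T-t)_+^2$, because $n/H\gtrsim1$. Iterating downwards gives $LQ(t-2i)\ge e^{it/(2n)}$ for $2i\le t/2$. For $0\le u\le t$, take $i=\lfloor u/4\rfloor$ to obtain
$$\mathbb P(T<t-u)\le\exp\big(-e^{it/(2n)}\big)\lesssim e^{-ut/(8n)}.$$
Thus $\mathbb E(t-T)_+^2\lesssim(n/t)^2$. ∎

**Proof of the second part of Theorem B.** The idea is to use a noiseless half of the sample to impose linear constraints on the weights. These nearly turn the simplex into a product of simplices.

Let
$$H=\log(e+M/\sqrt n),\qquad m=\min\big(\lfloor M/2\rfloor,\lceil\sqrt{nH}\rceil\big),\qquad L=\lfloor M/(2m)\rfloor .$$
In both ranges of $M$,
$$\log(eL)\sim H,\qquad m/n\sim\psi_n^{(C)}(M),\qquad m/(nH)\sim\psi_n(M).$$
Put $\alpha=c_0\theta m/\sqrt{nH}\le2c_0$, where $c_0\le1/2$ is a small absolute constant.

Let $X$ consist of a fair variable $\tau\in\{0,1\}$ and Rademacher variables $\chi_l$, $\phi_{l,j}$ for $l\le m$ and $j\le L$, all independent. Let $Y=\tau\varepsilon$, where $\varepsilon$ is a further independent sign. With $\bar\chi=m^{-1}\sum_l\chi_l$, the dictionary consists of the $2mL\le M$ functions
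$$f_{l,j}^\pm=\pm\alpha\tau\phi_{l,j}+\tfrac12(1-\tau)(\chi_l-\bar\chi).$$
They are bounded by $1$, and their average is $0$.

Let $T_l=\max_j|nP_nY\phi_{l,j}|$. For each $l$, select the index and the sign attaining $T_l$, and let $g$ be the average of the $m$ selected functions. The terms in $\chi$ cancel, so
$$\|g\|^2\le\alpha^2/m,\qquad nP_nYg=\frac\alpha m\sum_lT_l .$$
With probability at least $1-e^{-n/8}$, the number $n'=\sum_i\tau_i$ is at least $n/4$. On this event, Lemma 4.1 applies to the $T_l$ conditionally on $(\tau_i)$, with $n'$ in place of $n$ and with a common value $t$.

By (4.1), and Lemma 3.1 applied to the functions $\tau\phi_{l,j}$,
$$\mathcal O\ge c\alpha\sqrt{H/n}-3\alpha^2/m-C\alpha^2\Lambda/n .$$
Here $\alpha/m\le c_0/\sqrt n$ and $\alpha\Lambda/n\lesssim c_0/\sqrt n$. For small $c_0$ we therefore get $\mathcal O\gtrsim\alpha\sqrt{H/n}\sim\theta\psi_n^{(C)}(M)$.

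Next, let $\nu_l$ be the total weight that $\hat f$ gives to the $l$-th group. The part $\{\tau=0\}$ of the space shows that $\|\hat f\|^2\ge\frac18\sum_l(\nu_l-1/m)^2$. Since $\sum_l(\nu_l-1/m)=0$,
$$nP_nY(\hat f-g)\le\alpha\sum_l(\nu_l-1/m)(T_l-t)\le Z\|\hat f\|,\qquad Z^2=8\alpha^2\sum_l(T_l-t)^2 .$$
Use (4.2) and Lemma 4.1 when $n'\ge n/4$, and $\|\hat f\|\le1$ otherwise. Since $m^2\le4nH$, this gives
$$\mathcal E\lesssim\frac{\alpha^2}m+\frac{\alpha^2m}{nH}+\frac\Lambda n\lesssim\theta^2\psi_n(M)+\frac\Lambda n .\qquad∎$$

**Proof of the first part of Theorem C.** The two dictionaries have the same $f^*$, namely the regression function. Let $\hat f$ be the ERM for $F$. By convexity, $P_n(\hat f-f^*)^2\le R_n(f^*)-R_n(\hat f)$. Lemma 3.1, and (1.2) applied to $F'$, give
$$\mathcal E(F)=\mathbb E\|\hat f-f^*\|^2\le3\,\mathcal O(F')+C\Lambda_N/n .$$
By (3.7), $\sigma\mathcal O(F')\lesssim(\mathcal E(F')+\Lambda_N/n)\log(eN)$. The claim follows. ∎

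**Proof of the second part of Theorem C.** In the stated range, $\Lambda_N/n\lesssim n^{-4/5}\log^3n$, while the claimed rate is at least $n^{-7/10}$. So $\Lambda_N/n$ is negligible for large $n$.

For the lower bound, take $m=\lceil\sqrt n\rceil$ disjoint blocks of $\lfloor M/m\rfloor$ indices in $\{1,\dots,M\}$. In each block, select the function $\pm\phi_j$ with the largest empirical correlation with $Y$. Let $g$ be the average of the selected functions. By (4.1) and Lemmas 3.1 and 4.1, every $F'\supset F_M$ satisfies
$$\mathcal O(F')\ge c\sqrt{\frac{\log M}n}-\frac3m-\frac{C\Lambda_M}n\gtrsim\sqrt{\frac{\log M}n}.$$
Theorem A with $\sigma=1$ gives the lower bound.

For the upper bound, we add functions of smaller amplitude. Let $N'=\lfloor(N-1)/2\rfloor$ and $\alpha=\min(1,C_0\sqrt{\log M/\log N})$, where $C_0\ge1$ is chosen below. Take
$$F'=F_M\cup\{\pm\alpha\phi_j:\ M<j\le N'\}.$$
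Now put $m=\lceil\alpha\sqrt{n\log N}\rceil$ and $L=N'/(2m)$. Then $\sqrt n\le m\le2n^{3/5}$ and $\log L\sim\log N$. The number $t$ of Lemma 4.1 thus satisfies $t\sim\sqrt{n\log N}$, with constants independent of $C_0$. Choose $C_0$ so that $\alpha t\ge\sqrt{2n\log M}$ whenever $\alpha<1$.

The variables $S_j=nP_nY\phi_j$ are independent Rademacher sums. The number of $j\le N'$ with $|S_j|\ge t$ has mean at least $2m$, so it is at least $m$ with probability at least $1-e^{-m/4}$. On this event, let $g$ be the average of $\alpha\,\mathrm{sign}(S_j)\phi_j$ over $m$ such indices. Then $g\in\mathrm{conv}(F')$, $\|g\|^2=\alpha^2/m$ and $nP_nYg\ge\alpha t$.

Set $t_j=\alpha(t+2)$ for $j\le M$, and $t_j=t+2$ for $j>M$. If $\hat f=\sum_j x_j\phi_j$, then $\sum_j|x_j|t_j\le\alpha(t+2)$. Therefore
$$nP_nY(\hat f-g)\le2+Z\|\hat f\|,\qquad Z^2=\sum_{j\le N'}(|S_j|-t_j)_+^2 .$$
By Lemma 4.1, the indices with $t_j=t+2$ contribute $O(mn/\log N)$ to $\mathbb EZ^2$. If $\alpha<1$, each index $j\le M$ contributes at most $4ne^{-\alpha^2t^2/(2n)}\le4n/M$, by Hoeffding's inequality. So (4.2) gives
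$$\mathcal E(F')\lesssim\frac{\alpha^2}m+\frac m{n\log N}+\frac{\Lambda_N}n+e^{-m/4}\lesssim\frac1{\log N}\sqrt{\frac{\log M}n}.\qquad∎$$

## Appendix

We prove Lemma 3.1, and then convert our lower bounds into deviation bounds.

**Proof of Lemma 3.1.** Let $Q(\delta)=\sum_i\langle U_i,\delta\rangle^2$, and let $Q'$ be an independent copy. With all suprema taken over $|\delta|_1\le1$, set
$$\Theta=\sup(Q-3\mathbb EQ)+\sup(\mathbb EQ-3Q).$$
Both terms are nonnegative. By Jensen's inequality, each has mean at most $\mathbb E\sup(Q-3Q')$. Since $Q-3Q'=2(Q-Q')-(Q+Q')$, symmetrization gives
$$\mathbb E\Theta\le4\,\mathbb E\sup\Big(2\sum_i\varepsilon_iy_i^2-|y|^2\Big),\qquad y=(\langle U_i,\delta\rangle)_{i\le n}.$$

Fix the $U_i$. Then $y$ ranges over the convex hull of $2M+1$ vectors in $[-1,1]^n$. By Maurey's argument and Hoeffding's inequality, for each integer $s\ge0$, some average of $\lceil2\cdot4^s\log(en)\rceil$ of these vectors is within $2^{-s}$ of $y$ in $\ell_\infty$. Soft-threshold this average at level $2^{-s}$, and call the result $y^s$. Then
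$$y^0=0,\qquad|y_i^s|\le|y_i|,\qquad|y^s-y|_\infty\le2^{1-s},$$
and $y^s$ takes at most $\exp(C4^s\log(en)\log(eM))$ values.

The vector $\ell^s=((y_i^s)^2-(y_i^{s-1})^2)_{i\le n}$ has norm at most $12\cdot2^{-s}|y|$. Let $\Xi_s$ be the maximum of $|\langle\varepsilon,\ell^s\rangle|/|\ell^s|$ over its nonzero values. The subgaussian maximal inequality gives $\mathbb E\Xi_s^2\lesssim4^s\log(en)\log(eM)$. Summing up to $s_1=\lceil\log_2(2n)\rceil$,
$$\sum_i\varepsilon_iy_i^2\le2+\Xi|y|,\qquad\Xi=12\sum_{s=1}^{s_1}2^{-s}\Xi_s,\qquad\mathbb E\Xi^2\lesssim\Lambda .$$
The supremum above is therefore at most $4+\Xi^2$. ∎

**Proposition 5.1** *For every dictionary and every $(X,Y)$ with $\mathcal V>0$, with probability at least $1-C\Lambda/(n\mathcal V)$,*
$$R(\hat f)-R(f^*)\ge\|\hat f-f^*\|^2\ge c\,\mathcal V .$$

**Proof.** Let $x=\hat f-f^*$ and $\mu=n\mathbb EP_nx^2$. We may assume that $n\mathcal V/\Lambda$ exceeds a large constant. Lemma 3.1 then gives $\mu\ge n\mathcal V/6\ge\Lambda$. For $t\in\{1/2,1\}$, let
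$$\Phi_t=\max_{y\in\mathrm{conv}(F)-f^*}nP_n\big(2(Y-f^*)y-ty^2\big),$$
and let $y_t$ be a maximizer, with $y_1=x$.

By the first-order condition at $x$, the objective for $t=1$ is at most $\Phi_1-nP_n(y-x)^2$. Hence
$$\tfrac12nP_nx^2\le\Phi_{1/2}-\Phi_1\le nP_n\big(\tfrac12y_{1/2}^2-(y_{1/2}-x)^2\big)\le nP_nx^2 .$$
In particular, the third expression is nonnegative, which implies $P_ny_{1/2}^2\le16P_nx^2$.

Each summand in the definition of $\Phi_t$ is at most $6|y(X_i)|$ in absolute value. The Efron–Stein inequality and Lemma 3.1 give
$$\mathrm{Var}(\Phi_t)\lesssim n\,\mathbb E\big(P_ny_t^2+\|y_t\|^2\big)\lesssim\mu .$$
By Chebyshev's inequality, $nP_nx^2\ge\Phi_{1/2}-\Phi_1\ge\mu/4$ with probability at least $1-C/\mu$. Finally, $3n\|x\|^2\ge nP_nx^2-4\Theta$ by Lemma 3.1, and $4\Theta\le\mu/8$ with probability at least $1-C\Lambda/\mu$. ∎

## References

[1] O. Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

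[2] P. L. Bartlett and S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 135, 2006.

[3] P. C. Bellec. Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332, 2017.

[4] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.

[7] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[8] G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

[9] G. Kur and A. Rakhlin. On the minimal error of empirical risk minimization. arXiv:2102.12066, 2021.

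[10] G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19(5B):2153–2166, 2013.

[11] G. Lecué and S. Mendelson. On the optimality of the empirical risk minimization procedure for the convex aggregation problem. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

[12] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28, 2000.

[13] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

[16] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

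[17] A. B. Tsybakov. Optimal rates of aggregation. In *Learning Theory and Kernel Machines (COLT 2003)*, pages 303–313. Springer, 2003.

[18] G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.
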